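# The Hardness of Averaging in Probability Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Wasserstein barycenter of three probability measures is hard to approximate even when each measure is smooth and strongly log-concave. For three explicit densities on $\mathbb R^d$ with condition numbers bounded by an absolute constant, approximating the optimal value within some fixed factor is NP-hard. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm samples from an approximate barycenter. When the condition numbers and inverse accuracy are polynomial in $d$, we prove an unconditional lower bound of $e^{\Omega(d)}$ derivative and sample queries, with two of the measures Gaussian. The construction also shows that Caffarelli's contraction theorem has no analogue for three measures: the barycenter can split into two parts at distance of order $\sqrt d$.

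## 1 Introduction.

Many tasks in statistics and machine learning can be posed as

$$\inf\{J(\rho):\rho\in\mathcal P_2(\mathbb R^d)\}\tag{1}$$

and attacked by first-order methods in the geometry of the quadratic Wasserstein distance $\mathcal W$. The Frank-Wolfe method of Kent, Blanchet and Glynn [16] is an example. It represents each iterate by a sampler, and its complexity is governed by smoothness constants and a Łojasiewicz inequality. Such guarantees suggest that regular data might remove the curse of dimensionality from (1).

One of the most basic instances of (1) is the computation of an average, or *barycenter*:

$$J(\rho)=\frac13\sum_{i=1}^3\mathcal W^2(\rho,\mu_i).\tag{2}$$

In a vector space, averaging is trivial. In probability space it is singled out as an obstacle in [16, Section 4], where it is suggested that averaging the iterates of a method may cost as much as the original problem. No lower bound is given there, and the known hardness results for barycenters concern discrete measures.

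This leaves two questions. First, can (2) be minimized in time polynomial in $d$ when the $\mu_i$ are smooth and strongly log-concave with bounded condition number? Second, does the minimizer retain the dimension-free regularity of such inputs? We answer both negatively.

### 1.1 Previous work.

Barycenters were introduced by Agueh and Carlier [1], who related them to the multi-marginal problem of Gangbo and Święch [12]. For discrete inputs, Altschuler and Boix-Adserà proved polynomial-time solvability in fixed dimension [2] and NP-hardness in general [3]. The latter is the closest precedent for this paper. It needs a growing number of measures, since a fixed number of discrete measures gives a linear program of polynomial size. Three discrete measures become hard if a sparsity constraint is added [7]. For continuous inputs, semi-discrete transport is #P-hard at exponentially small error [22]. Our hardness theorem has three smooth inputs, no side constraint and constant relative error.

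The positive results point the other way. For Gaussian inputs, gradient descent on (2) converges at a dimension-free rate [4, 10]. For two strongly log-concave inputs, Caffarelli's theorem [8] makes the barycenter a Lipschitz image of either one; see [5, 13] for recent extensions of that theorem. Log-concavity itself need not survive interpolation [21]. For more inputs, regularity of the maps between the barycenter and the data is commonly assumed [10, 17]. We show that it cannot be deduced from log-concavity with dimension-free constants.

In [16], the difficulty of averaging was offered as a reason to doubt that acceleration is possible. Accelerated methods on Wasserstein space have since been found [19, 23]. Our results concern averaging itself.

Several ideas in the proofs come from elsewhere. Hiding a witness in individually simulatable views is the "MPC in the head" paradigm of [15]. Our parity test is inspired by the construction of oblivious transfer from noise [11] and its derandomization [6]. Transport costs with widely separated weights appear in [9], and functions with a small random range appear in [24]. The new step is to realize these mechanisms with a quadratic cost and log-concave marginals.

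## 2 Main result.

Call a density $e^{-V}$ *well-conditioned* if $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$ for a constant $\kappa$ independent of $d$.

**Theorem 1** (Informal; see Theorems 2, 3 and 4).

1. *It is NP-hard to approximate the minimum of (2) within some fixed factor, for three explicit, well-conditioned densities.*
2. *If $\kappa$ and the inverse accuracy are polynomial in $d$, then $e^{\Omega(d)}$ derivative and sample queries are necessary.*
3. *The barycenter of three well-conditioned densities can give mass $2/5$ to each of two sets at distance $\Omega(\sqrt d)$.*

Each input in the first statement is easy to evaluate and to sample. The difficulty lies in coupling them: a nearly optimal coupling contains a good solution to a system of parity equations, although no marginal reveals that solution. Section 5 describes the construction, and the proofs are in the appendix.

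## 3 Preliminaries on Wasserstein barycenters.

### 3.1 Notation and terminology

The Euclidean and operator norms are written $\|\cdot\|$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The standard normal density and distribution function are $\phi$ and $\Phi$. The fractional part of $x$ is $\{x\}$. The *potential* of a density $e^{-V}$ is $V$. The letter $C$ denotes absolute constants.

**Definition 1.** The class $\mathcal C_d(\kappa)$ consists of the probability measures on $\mathbb R^d$ with second moment at most $\kappa d$ and a $C^\infty$ potential satisfying $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$.

From now on $J$ is the functional (2) and $J_*$ is its minimum. For absolutely continuous inputs, the minimizer $\bar\mu$ exists and is unique [1].

### 3.2 Properties of barycenters

For a coupling $Y=(Y_1,Y_2,Y_3)$ of the $\mu_i$, put

$$\bar Y=\frac13\sum_iY_i,\qquad \mathcal I(Y)=\frac13\sum_i\|Y_i\|_2^2-\|\bar Y\|_2^2 .$$

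The following is the standard multi-marginal formulation [1].

**Proposition 1.** *One has $J_*=\min_Y\mathcal I(Y)$. If $J(\rho)\le J_*+\epsilon$, there are $Z\sim\rho$ and a coupling $Y$, on one probability space, with $\|Z-\bar Y\|_2^2\le\epsilon$ and $\mathcal I(Y)\le J_*+\epsilon$.*

### 3.3 Access to the measures

**Definition 2.** A measure is *explicit* if its potential is given, up to an additive constant, by a formula in rational numbers, arithmetic operations, $\exp$, $\log$, $\sin$, $\cos$ and $\Phi$.

**Definition 3.** An *oracle call* to a measure returns either an independent exact sample, or the value and all derivatives of its potential at a chosen point.

**Definition 4.** An *$\epsilon$-sampler* is a randomized algorithm whose output has a law $\rho$ with $J(\rho)\le J_*+\epsilon$.

Definition 4 is the form in which the method of [16] returns a solution. Since $\sqrt J$ is $1$-Lipschitz for $\mathcal W$, it also covers algorithms that sample approximately from $\bar\mu$ in Wasserstein distance.

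## 4 The lower bounds.

**Theorem 2.** *There are absolute constants $\kappa,\epsilon>0$ such that the following hold for inputs consisting of three explicit measures in $\mathcal C_d(\kappa)$.*

*(a) It is NP-hard to approximate $J_*$ within additive error $\epsilon d$, or within a factor $1+\epsilon/\kappa$.*

*(b) There is no polynomial-time $\epsilon d$-sampler unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

**Remark 1.** Each potential in the reduction is a sum of $O(d)$ terms. Every term is a function from a fixed finite list composed with a rational linear map. The dimension is linear in the number of parity equations encoded. With the almost linear reductions of [18], the exponential time hypothesis therefore excludes running time $2^{d^{1-c}}$ in (a), for every $c>0$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all large $d$ divisible by $5$, there are two Gaussian measures $\mu_1,\mu_3$ and a family of measures $\mu_2$, all in $\mathcal C_d(d^C)$, on which each of these tasks requires at least $e^{d/600}$ oracle calls in the worst case:*

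*(a) estimating $J_*$ within $d^{-C}$ with probability $2/3$;*

*(b) producing one output of a $d^{-C}$-sampler.*

**Theorem 4.** *There are absolute constants $\kappa,c>0$ such that, for infinitely many $d$, some $\mu_1,\mu_2,\mu_3\in\mathcal C_d(\kappa)$ have a barycenter satisfying*

$$\bar\mu(A_+)=\bar\mu(A_-)\ge\tfrac25,\qquad \operatorname{dist}(A_+,A_-)\ge c\sqrt d$$

*for two closed sets $A_\pm$. Its Poincaré constant is at least $cd$. Every map that pushes a member of $\mathcal C_d(\kappa)$ to $\bar\mu$ has Lipschitz constant at least $c\sqrt d$.*

**Remark 2.** Three is the smallest possible number of measures in Theorem 4. The optimal map $T$ between two members of $\mathcal C_d(\kappa)$ is $\kappa$-Lipschitz [8]. Their barycenter is the image of the first under $(\mathrm{id}+T)/2$, so its Poincaré constant is at most $\kappa^3$.

**Remark 3.** The constants in Theorems 2 and 4 are obtained partly by compactness, and the resulting $\kappa$ is very large. We do not treat $\kappa$ close to $1$ or the computational problem for two measures. We also do not know whether Theorem 3 holds with bounded $\kappa$.

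## 5 Couplings and constructions.

### 5.1 Quadratic coupling problems

Let $\nu_i\in\mathcal C_{d_i}(K)$ for $i=1,2,3$, and let $d=d_1+d_2+d_3$. A coupling of the $\nu_i$ is a random vector $X=(X_1,X_2,X_3)\in\mathbb R^d$. Let $Q$ be a symmetric matrix with $\|Q\|\le K$ whose three diagonal blocks vanish. Set

$$v=\min_X\mathbb E\,X^TQX,\qquad m=\sum_i\|X_i\|_2^2\le Kd.$$

Every quadratic cost has this form up to a constant, because terms involving only one $X_i$ have fixed expectation.

Fix $0<t\le1/(2K)$. Let $\hat X_i\in\mathbb R^d$ have $i$th block distributed as $\nu_i$, and independent $N(0,t^4)$ coordinates elsewhere. Define

$$\mu_i=\text{law of }\;3(I-tQ)\hat X_i.\tag{3}$$

**Proposition 2** (Embedding). *The measures (3) belong to $\mathcal C_d(3t^{-4})$ and have the following properties.*

*(a) $|J_*-2m-2tv|\le Ct^2K^3d$.*

*(b) If $J(\rho)\le J_*+t^2d$, there are $Z\sim\rho$ and a coupling $X$ of the $\nu_i$ with*

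$$\|Z-X\|_2^2\le Ct^2K^3d,\qquad \mathbb E\,X^TQX\le v+CtK^3d.$$

*(c) For such a $\rho$, the average of $Z^TQZ$ over $\lceil t^{-2}\rceil$ independent samples estimates $v$ with expected absolute error at most $CtK^3d$.*

### 5.2 Relays

Think of $X_1,X_2,X_3$ as the views of three parties. The law of each view is prescribed, and their joint law is free. If two parties can both compute a nonlinear function, the next device uses a quadratic cost to compare its value with a coordinate of the third.

**Definition 5** (Relay). Let $\{i,j,k\}=\{1,2,3\}$. Take $F\in L^2(\nu_i)$, $F'\in L^2(\nu_j)$ and a coordinate $g$ of $X_k$. Let $\tilde F$ be a smooth approximation of $F$ with $|\tilde F|,\|\nabla\tilde F\|,\|\nabla^2\tilde F\|\le\Lambda$. Choose $0<\omega\le1$ and $0<\eta\le1/(2\Lambda)$, and put $\psi(u)=e^{-\omega u^2}$.

Append to $X_i$ the unique solution $u$ of

$$u-\eta\tilde F(X_i)\psi(u)=\xi,\tag{4}$$

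where $\xi$ is an independent standard normal. Append to $X_j$ an independent standard normal $u'$. With $G=\tilde F(X_i)\psi(u)$ and $\Delta=(u-u')/\eta$, the *cost* and *error* of the relay are

$$P=(g-\Delta)^2+\Delta^2-\mathbb EG^2,\qquad \zeta=\|G-F(X_i)\|_2 .$$

The cost is a quadratic polynomial in the coordinates. When several relays are attached, each uses functions of the original coordinates and its own independent noise.

**Proposition 3.**

*(a) Given $X_i=x$, the density of $u$ is $\phi(u)e^{-E(x,u)}$, where $\|\nabla^2E\|\le C_\omega\eta\Lambda$ and $C_\omega$ depends only on $\omega$. Moreover,*

$$\zeta\le\|\tilde F-F\|_{L^2(\nu_i)}+6\omega\sup|\tilde F|.$$

*(b) Every coupling of the extended views satisfies*

$$\mathbb EP\ge\tfrac12\|g-F(X_i)\|_2^2-\zeta^2-\frac2\eta\|F(X_i)-F'(X_j)\|_2 .$$

*(c) Any coupling of the original views can be extended by taking $u'=\xi$ independent of everything else. The extension satisfies*

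$$\mathbb EP\le(\|g-F(X_i)\|_2+\zeta)^2 .$$

### 5.3 Testing a parity equation

Consider an equation $w_1+\dots+w_q\equiv\sigma\pmod2$ with $q\in\{2,3\}$. Three vectors $\alpha,\beta,\gamma\in\mathbb R^q$, called *shares*, encode the assignment

$$w_l\equiv\mathbf 1_{\alpha_l>0}+\mathbf 1_{\beta_l>0}+\mathbf 1_{\gamma_l>0}\pmod2.\tag{5}$$

Each party will hold two of the shares. The task is to verify the equation while keeping every view log-concave. In particular, no party may hold a coordinate that is a deterministic nonlinear function of its other coordinates.

Fix integers $r$ and $R$. Take $r$ independent copies of the variables

$$a,a'\sim N(0,R^2),\qquad b=a+U+N/R,\qquad c=a'+U'+N'/R,\qquad z,\ g^A,\ g^B,\ g^C .\tag{6}$$

Here $U,U'$ are uniform on $[0,1]$, the variables $N,N',z,g^A,g^B,g^C$ are standard normal, and these variables and $a,a'$ are mutually independent. The index of the copy is suppressed. With independent standard normal shares, form the *registers*

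$$\mathsf A=(\alpha,a,a',z),\qquad \mathsf B=(\beta,b),\qquad \mathsf C=(\gamma,c).$$

The three *base views* have the laws of

$$X_1=(\mathsf B,\mathsf C,g^A),\qquad X_2=(\mathsf C,\mathsf A,g^B),\qquad X_3=(\mathsf A,\mathsf B,g^C).\tag{7}$$

A coupling of these laws contains two versions of each register, which need not agree.

Let $p(x)\in\{0,1\}$ be the parity of the number of positive coordinates of $x$. For each of the $r$ copies, define

$$\theta=\{b+p(\beta)/2\},\quad \theta'=\{c+p(\gamma)/2\},\quad F^B=\Phi^{-1}(\theta),\quad F^C=\Phi^{-1}(\theta').$$

From $(\mathsf A,\theta,\theta')$, compute $j=\lceil2(a-\theta)\rceil$, $j'=\lceil2(a'-\theta')\rceil$, and a color $\chi\in\{0,1,2,3\}$:

$$\chi=\begin{cases}(j+j')\bmod4&\text{if }j+j'\equiv p(\alpha)+\sigma\pmod 2,\\ (j-j')\bmod4&\text{otherwise,}\end{cases}\qquad F^A=\Phi^{-1}\Big(\frac{\chi+\Phi(z)}4\Big).\tag{8}$$

Thus $F^A$ lies in the quartile of the normal law numbered $\chi$.

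**Lemma 1.** *The numbers $k=2(b-\theta)$ and $k'=2(c-\theta')$ are integers determined by $(\mathsf B,\mathsf C)$, and*

$$j=k-\lfloor2(b-a)\rfloor,\qquad j'=k'-\lfloor2(c-a')\rfloor .$$

*Let $(j,j')$ range over $\{k-1,k\}\times\{k'-1,k'\}$. If the shares satisfy the equation, $\chi$ takes all four values. Otherwise it takes only the values $k-k'$ and $k+k'-1$ modulo $4$.*

So $F^A$ is nearly an independent normal from the viewpoint of party 1 when the equation holds. When it fails, $F^A$ avoids two quartiles that party 1 can identify, up to a small exceptional event. Relays that enforce $g^B\approx F^B$, $g^C\approx F^C$ and $g^A\approx F^A$ therefore test the equation.

**Proposition 4** (Parity test). *Let $0<\delta<1$ and $B_0\ge1$. There are constants $K_0,C_0\ge1$ such that, for each $q$ and $\sigma$, there are explicit laws for three views and a quadratic polynomial $P$, with rational nonconstant coefficients, that satisfy the following.*

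*(a) The $i$th view is $(s_i,y_i)$, where $s_i\sim N(0,I_{2q})$ holds its two shares as in (7). The conditional density of $y_i$ is $e^{-V_i(y)-E_i(s,y)}$, with*

$$K_0^{-1}I\preceq\nabla^2V_i\preceq K_0I,\qquad\|\nabla^2E_i\|\le\frac1{2B_0K_0}.$$

*(b) For any coupling, read (5) using $\alpha$ from view 2 and $\beta,\gamma$ from view 1. Let $\mathrm{Viol}$ be the probability that the equation fails. Then $\mathbb EP\ge\mathrm{Viol}-\delta$.*

*(c) For each $(\alpha,\beta,\gamma)$ there is a coupling of the three conditional laws of the $y_i$, depending measurably on the shares, with this property: whenever the shares are pairwise independent standard normal vectors, the resulting coupling of the views has $\mathbb EP\le\delta+C_0\,\mathrm{Viol}$.*

*(d) If $q=2$, the three laws and $P$ are invariant under negation of both versions of $\alpha$.*

## Appendix A. Proof of Propositions 1 and 2

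*Proof of Proposition 1.* For any joint law of $(Z,Y)$,

$$\frac13\sum_i\|Z-Y_i\|_2^2=\|Z-\bar Y\|_2^2+\mathcal I(Y).$$

Taking $Z=\bar Y$ gives $J_*\le\mathcal I(Y)$ for every $Y$. Gluing optimal plans from $\rho$ to the three $\mu_i$ makes the left side equal to $J(\rho)$. Both claims follow. ∎

*Proof of Proposition 2.* The matrix $S=I-tQ$ has singular values in $[1/2,3/2]$. The potential of $\hat X_i$ has Hessian between $K^{-1}I$ and $t^{-4}I$, and $\|\hat X_i\|_2^2\le2Kd$. Since $t^{-4}\ge16K^4$, it follows that $\mu_i\in\mathcal C_d(3t^{-4})$.

A coupling $Y$ of the $\mu_i$ determines vectors $\hat X_i=(3S)^{-1}Y_i$, and hence a coupling $X$ of the $\nu_i$. Every coupling of the $\nu_i$ arises this way. We have

$$\bar Y=X-tQX+t^2SN,\qquad\|N\|_2\le3\sqrt d,$$

where $t^2N$ is the sum of the three Gaussian paddings. Since $\|X\|_2\le\sqrt{Kd}$,

$$\|\bar Y-X\|_2^2\le Ct^2K^3d,\qquad \|\bar Y\|_2^2=m-2t\,\mathbb EX^TQX+O(t^2K^3d).$$

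The diagonal blocks of $Q$ vanish, so the same expansion gives $\frac13\sum_i\|Y_i\|_2^2=3m+O(t^2K^3d)$. Uniformly over couplings,

$$\mathcal I(Y)=2m+2t\,\mathbb EX^TQX+O(t^2K^3d).$$

Parts (a) and (b) now follow from Proposition 1.

For (c), part (b) and $tK\le1/2$ give

$$\mathbb E|Z^TQZ-X^TQX|\le K\|Z-X\|_2(\|Z\|_2+\|X\|_2)\le CtK^3d.$$

Log-concave laws satisfy $\mathbb E\|X_i\|^4\le C\|X_i\|_2^4$ by Borell's lemma. Hence $X^TQX$ has standard deviation at most $CK^2d$, and its mean is within $CtK^3d$ of $v$. Averaging independent copies of $(Z,X)$ proves (c). ∎

## Appendix B. Proof of Proposition 3

Since $|\psi'|\le1$ and $\eta|\tilde F|\le1/2$, the left side of (4) is an increasing diffeomorphism in $u$. A change of variables gives $E(x,u)=e(\eta\tilde F(x),u)$, where

$$e(\lambda,u)=-\lambda u\psi(u)+\tfrac12\lambda^2\psi(u)^2-\log(1-\lambda\psi'(u)).$$

For $|\lambda|\le1/2$, the derivatives of $e$ up to order three are bounded in terms of $\omega$. Also $e(0,u)=0$, so $|e_{uu}|\le C_\omega|\lambda|$. The chain rule gives the Hessian bound. Next, $|u|\le|\xi|+1$, so

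$$\|1-\psi(u)\|_2\le\omega\|(|\xi|+1)^2\|_2\le6\omega.$$

This proves (a).

For (b), abbreviate $F=F(X_i)$ and $F'=F'(X_j)$. Under any coupling, (4) defines $\xi$ as a function of the extended $i$th view. The marginal constraints therefore give $\mathbb E[\xi F]=0$ and $\mathbb E[u'F']=0$. Since $\Delta=G+(\xi-u')/\eta$,

$$\mathbb E[\Delta F]=\mathbb E[GF]-\eta^{-1}\mathbb E[u'(F-F')].$$

Consequently,

$$\mathbb E\Delta^2-\mathbb EG^2=\|\Delta-F\|_2^2-\zeta^2-\frac2\eta\mathbb E[u'(F-F')].$$

Apply Cauchy-Schwarz to the last term, and use $(g-\Delta)^2+(\Delta-F)^2\ge\frac12(g-F)^2$.

For (c), $u'=\xi$ gives $\Delta=G$. Hence $\mathbb EP=\|g-G\|_2^2$, and the triangle inequality finishes the proof. ∎

## Appendix C. Proof of Lemma 1 and Proposition 4

*Proof of Lemma 1.* We have $k=2\lfloor b+p(\beta)/2\rfloor-p(\beta)$, and

$$j=\lceil k-2(b-a)\rceil=k-\lfloor2(b-a)\rfloor.$$

The same holds for $k'$ and $j'$. In particular, the equation is satisfied exactly when $k+k'\equiv p(\alpha)+\sigma\pmod 2$. The colors modulo $4$ are:

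| $(j,j')$ | $(k,k')$ | $(k-1,k'-1)$ | $(k-1,k')$ | $(k,k'-1)$ |
|---|---|---|---|---|
| satisfied | $k+k'$ | $k+k'-2$ | $k-k'-1$ | $k-k'+1$ |
| violated | $k-k'$ | $k-k'$ | $k+k'-1$ | $k+k'-1$ |

In the satisfied row, the first two entries are the two residues of one parity, and the last two are those of the other. ∎

**Lemma 2.** *For fixed $R$, the laws of $(a,b)$ and of $b$ have explicit smooth potentials whose Hessians are bounded above and below by positive constants. Let $\tau_R$ be the total variation distance between the law of $(b,b-a)$ and $\operatorname{law}(b)\otimes\operatorname{Unif}[0,1)$. Then $\tau_R\to0$ as $R\to\infty$.*

*Proof.* The density of $U+sN$ is $h_s(x)=\Phi(x/s)-\Phi((x-1)/s)$. Differentiation gives

$$-(\log h_s)''(x)=s^{-2}-s^{-4}\operatorname{Var}_x,$$

where $\operatorname{Var}_x$ is the variance of $N(x,s^2)$ conditioned on $[0,1]$. If that conditioned law has density $f$ and mean $\bar u$, integration by parts gives

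$$\operatorname{Var}_x=s^2\big(1-(1-\bar u)f(1)-\bar uf(0)\big)<s^2 .$$

The variance is continuous in $x$ and tends to zero as $|x|\to\infty$, so its supremum is less than $s^2$. Thus $-(\log h_s)''$ lies between two positive constants. Up to a constant, the potential of $(a,b)$ is $a^2/(2R^2)-\log h_{1/R}(b-a)$. The density of $b$ is $h_s$ with $s^2=R^2+R^{-2}$. This proves the first claim.

Let $\phi_R$ be the density of $a$. The density of $(b,b-a)$ at $(x,y)$ is $\phi_R(x-y)h_{1/R}(y)$. Its $L^1$ distance from $\phi_R(x)\mathbf 1_{[0,1)}(y)$ is at most

$$\|h_{1/R}-\mathbf 1_{[0,1)}\|_{L^1}+\sup_{0\le y\le1}\|\phi_R(\cdot-y)-\phi_R\|_{L^1},$$

which tends to zero. The same bound holds for the first marginals, so $\tau_R\to0$. ∎

**Lemma 3.** *Fix three marginals, and give their couplings the weak topology. For $f\in L^2(\nu_i)$ and $f'\in L^2(\nu_j)$, the quantity $\|f(X_i)-f'(X_j)\|_2$ is continuous in the coupling. If $H$ and $D\ge0$ are continuous functions of the coupling and $H<h$ on $\{D=0\}$, then $H\le h+MD$ for some positive integer $M$.*

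*Proof.* The first claim is clear for bounded continuous $f,f'$. These are dense in $L^2$, and the approximation error is uniform over couplings because the marginals are fixed. For the second claim, the set of couplings is compact. So $H$ is bounded, and $D$ has a positive minimum on $\{H\ge h\}$ if that set is nonempty. ∎

*Proof of Proposition 4.* Choose $r$, then a rational $s>0$, and then $R$, so that

$$2^{-r}<\frac\delta8,\qquad3rs<\frac\delta8,\qquad2r\tau_R<\frac\delta8,\qquad\frac{44r}{s^2}\sqrt{2\tau_R}\le\frac\delta2 .\tag{9}$$

By Lemma 2, the potentials of the base views have Hessians between $K_0^{-1}I$ and $K_0I$, for some $K_0\ge1$ depending only on $R$.

**Step 1: functions computed by each party.** A subscript indicates the view from which a function is computed. Thus $F^B_1,F^B_3,F^C_1,F^C_2$ are defined directly. Define $F^A_2$ by (8), using the registers of view 2 and $\Phi(g^B)$ in place of $\theta$. Define $F^A_3$ using the registers of view 3 and $\Phi(g^C)$ in place of $\theta'$. The functions $F^B$ and $F^C$ are standard normal. Both versions of $F^A$ have density at most $4\phi$, since $z$ is independent of the color within each view.

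For a coupling of the base views, let $D_0$ be the total expected squared distance between the two versions of each register. Put

$$D_1=\sum\big(\|g^B-F^B_1\|_2^2+\|g^C-F^C_1\|_2^2\big),\qquad D_2=\sum\|g^A-F^A_2\|_2^2,$$

where sums run over the $r$ copies. These quantities are continuous by Lemma 3. So is $\mathrm{Viol}$, which is the mean squared difference of a bit computed from view 1 and a bit computed from view 2.

**Step 2: soundness when $D_0=D_1=0$.** In this case the two versions of each register agree, $g^B=F^B$, $g^C=F^C$, and $F^A_2=F^A_3=F^A$. Consider three exceptional events.

- In some copy, $b-a$ or $c-a'$ is outside $[0,1)$. The laws of views 3 and 2 bound this probability by $2r\tau_R$.
- In every copy, the quartile of $g^A$ is $k-k'$ or $k+k'-1$ modulo $4$. In view 1, the $g^A$ are independent normals, independent of $(\mathsf B,\mathsf C)$. So this probability is $2^{-r}$.
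- In some copy, $g^A$ and $F^A$ lie in different quartiles. Then $g^A$ is within $s$ of one of the three quartile boundaries, or $|g^A-F^A|\ge s$. This probability is at most $3rs+D_2/s^2$.

Outside these events, Lemma 1 shows that the equation holds. Hence

$$\mathrm{Viol}<\frac{3\delta}8+\frac{D_2}{s^2}\qquad\text{whenever }D_0=D_1=0.\tag{10}$$

**Step 3: a coupling for fixed shares.** Fix $(\alpha,\beta,\gamma)$. Generate the other register coordinates by (6), and use equal versions in the views. Set $g^B=F^B$ and $g^C=F^C$. Given the shares and $(a,N)$, the variable $\theta$ is exactly uniform, because $U$ is. Thus $g^B$ is standard normal and independent of $(\mathsf A,\mathsf C)$. View 2 has its prescribed conditional law, and so does view 3 by the same argument.

Suppose the shares satisfy the equation. If $b-a$ and $c-a'$ were independent uniforms, independent of $(b,c)$, then Lemma 1 would make $F^A$ standard normal and independent of $(b,c)$. The actual law of $(b,c,F^A)$ is therefore within total variation distance $2\tau_R$ of $\operatorname{law}(b,c)\otimes N(0,1)$. A maximal coupling conditional on $(b,c)$ produces a standard normal $g^A$, independent of $(b,c)$, with

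$$\mathbb P(g^A\ne F^A)\le2\tau_R.$$

Do this independently in the $r$ copies. If the shares violate the equation, take the $g^A$ independent of everything else. In both cases view 1 has its prescribed conditional law. The construction depends on the shares only through their parities, so it is measurable.

Since $F^A$ has density at most $4\phi$,

$$\big(\mathbb E|g^A-F^A|^4\big)^{1/2}\le(3^{1/4}+12^{1/4})^2<11.$$

Now average over pairwise independent standard normal shares. This gives a coupling of the base views, and Cauchy-Schwarz yields

$$D_0=D_1=0,\qquad D_2\le11r\big(\sqrt{2\tau_R}+\mathrm{Viol}\big).\tag{11}$$

**Step 4: the relays.** Trigonometric polynomials with rational coefficients and frequencies are dense in $L^2$ of any probability measure on a Euclidean space. Use them as the approximations $\tilde F$. By Proposition 3(a), choosing $\tilde F$, then a rational $\omega$, and then a rational $\eta$ makes a relay's error as small as desired while ensuring

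$$\|\nabla^2E\|\le\frac1{6rB_0K_0}.$$

We impose this bound on all $3r$ relays, which proves (a).

First attach relays for $(F^A_2,F^A_3,g^A)$, one for each copy. Let their costs be $P^A$, their parameter $\eta_2$, and their errors at most $\zeta_2$, where $4r\zeta_2^2/s^2\le\delta/8$. Put

$$L_2=\frac4{s^2\eta_2}\sum\|F^A_2-F^A_3\|_2 .$$

This vanishes when $D_0=D_1=0$. By (10) and Lemma 3, there is $M$ such that every coupling of the base views satisfies

$$\mathrm{Viol}-D_2/s^2+L_2\le\delta/2+M(D_0+D_1).\tag{12}$$

Next attach relays for $(F^B_1,F^B_3,g^B)$ and $(F^C_1,F^C_2,g^C)$. Let their costs be $P^B,P^C$, their parameter $\eta_1$, and their errors at most $\zeta_1$, where $4Mr\zeta_1^2\le\delta/8$. The quantity

$$L_1=\frac{4M}{\eta_1}\sum\big(\|F^B_1-F^B_3\|_2+\|F^C_1-F^C_2\|_2\big)$$

vanishes when $D_0=0$. Lemma 3 gives $M'$ with

$$L_1\le\delta/4+M'D_0.\tag{13}$$

Let $P^0$ be the total squared distance between versions, so that $\mathbb EP^0=D_0$. Define

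$$P=\frac2{s^2}\sum P^A+2M\sum(P^B+P^C)+(M+M')P^0 .$$

**Step 5: conclusion.** For any coupling of the extended views, Proposition 3(b) gives

$$\mathbb EP\ge\frac{D_2}{s^2}-L_2-\frac\delta{16}+MD_1-L_1-\frac\delta8+(M+M')D_0 .$$

By (12) and (13), this is at least $\mathrm{Viol}-\delta$, proving (b).

For (c), extend the coupling of Step 3 as in Proposition 3(c). The extension preserves the prescribed conditional laws given the shares. By (9) and (11),

$$\mathbb EP\le\frac{4D_2}{s^2}+\frac{4r\zeta_2^2}{s^2}+4Mr\zeta_1^2\le\delta+\frac{44r}{s^2}\mathrm{Viol}.$$

For (d), let $q=2$. Then $p(-\alpha)=p(\alpha)$ almost surely, so $F^A_2$ is even in $\alpha$. Its approximation can be chosen even, since symmetrization does not increase the $L^2$ error. The other approximations are functions of view 1, which does not contain $\alpha$. Finally, $P$ involves $\alpha$ only through the squared distance between its versions. ∎

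## Appendix D. Proof of Theorem 2

We use the following standard form of Håstad's theorem.

**Proposition 5** ([14, 20]). *There are absolute constants $B_0$ and $s_0>0$ with the following property. Consider systems of parity equations in two or three variables each, where every variable occurs at most $B_0$ times. For every fixed $0<s_1<s_0$, it is NP-hard to distinguish systems where some assignment violates at most a fraction $s_1$ of the equations from systems where every assignment violates at least a fraction $s_0$.*

Håstad [14] proves this for three-variable equations without the occurrence bound, with any $s_0<1/2$. The bound is obtained as in [20]. Give each occurrence its own variable, and equate the copies along a bounded-degree graph of edge expansion at least one. This preserves the minimum number of violations and multiplies the number of equations by at most a constant.

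**Assembling the tests.** Take a system with $n$ variables and $L$ equations, in which every variable occurs between $1$ and $B_0$ times. Fix $\delta$, and take the tests of Proposition 4. Give each party its two share vectors, now in $\mathbb R^n$ and standard normal. Conditionally on these, generate independent auxiliary vectors $y_{i,e}$, one for each equation $e$, as in Proposition 4(a). Call the resulting laws $\nu_i$.

Each coordinate occurs in at most $B_0$ of the terms $E_{i,e}$. The Hessian of their sum therefore has norm at most $1/(2K_0)$. So the potential of $\nu_i$ has Hessian between $(2K_0)^{-1}I$ and $2K_0I$. The total dimension satisfies $L\le d\le C_1L$, where $C_1$ depends only on $\delta$ and $B_0$.

In $\sum_eP_e$, replace all terms involving at most one view by their expectations. For every coupling this gives

$$\mathbb E\sum_eP_e=\mathbb EX^TQX+c_* .$$

The matrix $Q$ is rational, has zero diagonal blocks, and has boundedly many bounded entries in each row. The hypotheses of Section 5.1 thus hold with $K$ depending only on $\delta$ and $B_0$. The numbers $m$ and $c_*$ are sums of $O(L)$ terms from a fixed finite list of real numbers. They can be computed to within any fixed positive multiple of $L$.

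Every coupling restricts to a coupling of the views of each test. If $w(X)$ is the assignment (5), Proposition 4(b) gives

$$\mathbb EX^TQX+c_*\ge\mathbb E\,\#\{\text{equations violated by }w(X)\}-\delta L.\tag{14}$$

Conversely, fix an assignment $w$. Independently for each variable $l$, draw $(\alpha_l,\beta_l,\gamma_l)$ from $N(0,I_3)$ conditioned on (5). Any two of $\alpha,\beta,\gamma$ are then independent standard normal vectors. Given all the shares, apply the couplings of Proposition 4(c) independently to the equations. Each party's auxiliary vectors have their prescribed conditional law, which depends only on that party's shares. So this is a coupling of the $\nu_i$, and

$$v+c_*\le\delta L+C_0\,\#\{\text{equations violated by }w\}.\tag{15}$$

**The gap.** Take $\delta=s_0/5$ and $s_1=\delta/C_0$. By (14) and (15), the two cases of Proposition 5 give, respectively,

$$v+c_*\le2\delta L\qquad\text{and}\qquad v+c_*\ge4\delta L.$$

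Choose a rational constant $t\le1/(2K)$ with $(CK^3+1)tC_1\le\delta/10$, where $C$ is the constant of Proposition 2. The measures (3) are explicit, and their formulas can be written in polynomial time. Put $\kappa=3t^{-4}$ and $\epsilon=t^2$.

By Proposition 2(a), an estimate of $J_*$ within $\epsilon d$ determines $v$ within $\delta L/10$, and so distinguishes the two cases. The multiplicative statement follows because $J_*\le\kappa d$, as one sees by evaluating $J$ at the point mass at the origin.

Given an $\epsilon d$-sampler, Proposition 2(c) and Markov's inequality determine $v$ within $\delta L/2$ with probability at least $4/5$. This uses a constant number of samples and proves (b). ∎

## Appendix E. Proof of Theorem 3

**The instances.** Let $d=5n$, and let $f:\{\pm1\}^n\to\{\pm1\}^n$ be an unknown function. The base views are standard normal vectors $X_1=g$, $X_2=x$ and $X_3=x'$ in $\mathbb R^n$. Put $F(x)=f(\operatorname{sgn}x)$.

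Fix a smooth function $h_0:\mathbb R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals one outside $[-1,1]$. Set

$$\tilde F(x)=F(x)\prod_{l=1}^nh_0(10^5nx_l).$$

Each component $\tilde F_l$ is smooth and bounded by $1$, and it admits $\Lambda\le Cn^3$. A union bound gives $\|\tilde F_l-F_l\|_2\le0.003$.

For each $l$, attach a relay for $(F_l(x),F_l(x'),g_l)$, with $\omega=10^{-3}$ and $\eta=c_0n^{-4}$. Its error is at most $0.01$. For a small absolute constant $c_0$, Proposition 3(a) places the extended second view in $\mathcal C_{2n}(2)$. The other two views are standard normal. Use the cost

$$P=\sum_lP_l+\frac{400n}{(\eta s)^2}\|x-x'\|^2,\qquad s=\frac1n\Big(\frac{\eta}{400}\Big)^2 .$$

As before, write $\mathbb EP=\mathbb EX^TQX+c_*$. The matrix $Q$ does not depend on $f$. Neither do $m$ and $c_*$: since $\psi$ is even, $F_l(x)u_l$ solves (4) with $|\tilde F_l|$ in place of $\tilde F_l$ and another independent standard normal on the right. The hypotheses of Section 5.1 hold with $K$ polynomial in $n$.

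**The gap.** For any coupling, put $D=\|x-x'\|_2^2$. If the sign vectors of $x$ and $x'$ differ, then $\min_l|x_l|\le s$ or $\|x-x'\|\ge s$. Hence

$$\frac2\eta\|F_l(x)-F_l(x')\|_2\le\frac4\eta\sqrt{ns+D/s^2}\le0.02+\frac{400D}{(\eta s)^2}.$$

Proposition 3(b) gives

$$\mathbb EP\ge\tfrac12\|g-F(x)\|_2^2-0.03n.$$

Suppose the range of $f$ has at most $L_0=\lfloor e^{n/50}\rfloor$ points. The Gaussian maximal inequality gives, for every coupling,

$$\mathbb E\langle g,F(x)\rangle\le\sqrt{2n\log L_0}\le n/5.$$

Thus $\|g-F(x)\|_2^2\ge1.6n$, and $v+c_*\ge0.77n$.

Suppose instead that $f$ is a permutation. Then $F(x)$ is uniform on the cube, so there is a coupling with $x'=x$ and $\operatorname{sgn}g=F(x)$. Proposition 3(c) gives

$$v+c_*\le n\Big(\sqrt{2-2\sqrt{2/\pi}}+0.01\Big)^2\le0.42n.$$

Apply Proposition 2 with an inverse polynomial $t$ such that $(CK^3+1)td\le n/100$. Take the exponent in the theorem large enough that $3t^{-4}\le d^C$ and $d^{-C}\le t^2d$. An algorithm for (a) then distinguishes the two kinds of $f$ with probability at least $2/3$. So do polynomially many independent runs of an algorithm for (b).

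**Indistinguishability.** One evaluation of $f$ simulates an oracle call to $\mu_2$. Indeed, after inverting the known linear map in (3), the normalized density near any point depends on at most one value of $f$. Generating a sample also uses one value.

Let $f_0$ be a uniformly random permutation. Let $f_1$ assign to each input an independent uniform label in $\{1,\dots,L_0\}$, and to each label an independent uniform point of the cube. Compare both with a uniformly random function under $q$ adaptive evaluations. The answers can be coupled to agree until an output repeats, in the case of $f_0$, or a label repeats, in the case of $f_1$. The transcripts for $f_0$ and $f_1$ thus have total variation distance at most $q^2/2^n+q^2/L_0$.

Distinguishing them requires this to be at least $1/3$, so $q=\Omega(e^{d/500})$. For large $d$, dividing by the polynomial number of runs still leaves at least $e^{d/600}$ calls. ∎

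## Appendix F. Proof of Theorem 4

Take a family of graphs with degree at most an absolute constant $B_0$ and edge expansion at least one. That is, in the graph on $n$ vertices, every set $T$ of at most $n/2$ vertices has at least $|T|$ outgoing edges. Impose $w_l+w_{l'}\equiv0$ on each of the $L\le B_0n/2$ edges. Assemble the tests as in Appendix D with $\delta=1/(100B_0)$, and form the measures (3). Here $d$ is of order $n$.

Let $\Sigma$ negate both versions of $\alpha$. By Proposition 4(d), $\Sigma$ commutes with $Q$ and preserves the law of each $\hat X_i$. It therefore preserves each $\mu_i$, and by uniqueness it preserves $\bar\mu$.

Put $\vartheta(x)=\max(-1,\min(1,100x))$. On $\mathbb R^d$, define

$$h=\frac1n\sum_{l=1}^n\vartheta(\alpha_l)\vartheta(\beta_l)\vartheta(\gamma_l),$$

reading $\alpha$ from the second block and $\beta,\gamma$ from the first. Then $|h|\le1$, $h\circ\Sigma=-h$, and $\operatorname{Lip}(h)\le100\sqrt{3/n}$.

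Apply Proposition 2(b) to $\rho=\bar\mu$. For a sufficiently small constant $t$, it provides $Z\sim\bar\mu$ and a coupling $X$ with

$$\mathbb EX^TQX\le v+\delta L,\qquad\mathbb E|h(Z)-h(X)|\le0.04 .$$

The system is satisfiable. By (14) and (15), $w(X)$ therefore violates at most $3\delta L\le0.015n$ equations in expectation. By expansion, the number of vertices carrying the minority value of $w(X)$ obeys the same bound.

Let $h_{\mathrm{sgn}}$ be $h$ with the sign function in place of $\vartheta$. It equals $-\frac1n\sum_l(-1)^{w_l}$ almost surely, so $\mathbb E|h_{\mathrm{sgn}}(X)|\ge0.97$. Each share coordinate is standard normal, which gives

$$\mathbb E|h(X)-h_{\mathrm{sgn}}(X)|\le3\,\mathbb P(|N|<0.01)\le0.024.$$

Hence $\mathbb E|h(Z)|\ge0.9$, and so $\mathbb P(|h(Z)|\ge1/2)\ge0.8$. By symmetry, the sets $A_\pm=\{\pm h\ge1/2\}$ have equal mass, at least $2/5$. Their distance is at least $\sqrt{n/3}/100$.

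Symmetry also gives $\mathbb Eh(Z)=0$. Thus $\operatorname{Var}_{\bar\mu}h\ge0.81$, while $\operatorname{Lip}(h)^2\le3\cdot10^4/n$. This proves the bound on the Poincaré constant. Finally, if $T$ pushes $\mu\in\mathcal C_d(\kappa)$ to $\bar\mu$, the Brascamp-Lieb inequality for $\mu$ gives

$$0.81\le\operatorname{Var}_\mu(h\circ T)\le\frac{3\cdot10^4\,\kappa}{n}\operatorname{Lip}(T)^2 .\qquad∎$$
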